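# Exact asymptotic minimaxity of ridge type linear discriminant analysis under trace constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyodo's approximation to the misclassification probability of ridge type linear discriminant analysis involves the populations only through $\delta'\delta$, $\delta'\Sigma\delta$, $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$, where $\delta$ is the mean difference. We ask what error can be guaranteed, by any rule at all, when only bounds on these four numbers are known. We consider two normal populations with a common unknown covariance matrix, comparable sample sizes and dimension $p\ge n\to\infty$, where $p/n$ may diverge. The first two bounds are of order one, the third is of order $n$, and the fourth is of order $n$ or larger. We find the limiting minimax error in closed form and show that a ridge rule attains it. The minimax ridge parameter is explicit in one region, and is any sufficiently slowly divergent sequence in the other. A ridge parameter chosen by sample splitting attains the same limit without knowledge of the bounds. On these classes, the worst-case error with the Srivastava–Kubokawa ridge parameter is asymptotically at least $1/2$.

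*Key words.* Expected probability of misclassification, high-dimensional data, least favourable prior, minimax rule, ridge type estimator.

## §1. Introduction

Let $\Pi_i: N_p(\mu_i,\Sigma)$, $i=1,2$, be two populations with unknown means and an unknown positive definite $\Sigma$, and put $\delta=\mu_1-\mu_2$. A new vector $x$ is to be assigned to one of them, using independent samples $x_{ij}$, $j=1,\dots,N_i$, from $\Pi_i$. Write $\bar x_1,\bar x_2$ for the sample means and $S$ for the pooled sample covariance matrix, which has $n=N_1+N_2-2$ degrees of freedom. The expected probabilities of misclassification (EPMC) are denoted by $e(2|1)$ and $e(1|2)$, and their average by $\bar e$.

Ridge type linear discriminant analysis (RTLDA) chooses $\Pi_1$ when

$$
(\bar x_1-\bar x_2)'(S+\hat\lambda I)^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}>0,\qquad \hat\lambda=\frac{\operatorname{tr}S}{n\sqrt p}. \tag{1.1}
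$$

This ridge parameter comes from the empirical Bayes work of Srivastava and Kubokawa (2007) and Kubokawa and Srivastava (2008). Hyodo (2009) approximated the EPMC of (1.1) when $n$ is much smaller than $p$ and the spectral moments of $\Sigma$ are bounded. For $N_1=N_2$ his formula reads

$$
\Phi\left(-\frac{\delta'\delta}{2\{\delta'\Sigma\delta+(N_1^{-1}+N_2^{-1})\operatorname{tr}\Sigma^2\}^{1/2}}\right), \tag{1.2}
$$

and for $N_1\neq N_2$ it also involves $\operatorname{tr}\Sigma$. Here $\Phi$ is the standard normal distribution function. Thus four numbers summarize the populations. They cease to determine the EPMC when the effective rank of $\Sigma$ is comparable with $n$. This suggests the following question. *What is the smallest error that bounds on these four numbers can guarantee, and does a ridge rule achieve it?*

The EPMC of a given ridge rule is well understood when $p/n$ has a finite limit; see Dobriban and Wager (2018) and Wang and Jiang (2018). Less is known about optimality among all rules. Das Gupta (1965) studied optimal classification in the classical setting. Bickel and Levina (2004) compared the worst-case errors of Fisher's rule and the independence rule. Cai and Zhang (2019) obtained minimax rates under sparsity, and Ndaoud (2022) obtained sharp exponents for isotropic noise.

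The closest work is that of Minsker, Ndaoud and Shen (2021). For unknown $\Sigma$, on classes described by $\|\Sigma\|$ and $\operatorname{tr}\Sigma^2$, they determine the minimax error up to unspecified constants in the exponent. To that accuracy the Euclidean distance rule is optimal, and so are ridge rules under further conditions. In regression, Dicker (2016) proved exact asymptotic minimaxity of ridge estimators for isotropic designs.

We determine the limiting minimax error itself, under assumptions A1 and A2 below. No sparsity, eigenvalue bound or prior distribution on $\delta$ is assumed. The least favourable covariance matrix has an essentially flat spectrum of rank proportional to $n$, apart from one eigenvalue in the direction of $\delta$. Formula (1.2) turns out to be the minimax error exactly when the four bounds satisfy $\operatorname{tr}\Sigma^2/\operatorname{tr}\Sigma\le\delta'\Sigma\delta/\delta'\delta$ in the limit. Otherwise one explicit ridge parameter gives a strictly better guarantee, which no rule can improve.

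Section 2 gives the minimax theorem and a data-driven minimax rule. Section 3 compares them with (1.1) and with the Euclidean distance rule. Section 4 concludes, and the Appendix contains the proofs of the lemmas.

## §2. Asymptotic minimax EPMC

For positive numbers $\Delta_0,\Delta_1,a_1,a_2$, which may depend on $n$, let

$$
\Theta_n=\{(\mu_1,\mu_2,\Sigma):\ \delta'\delta\ge p\Delta_0,\ \ \delta'\Sigma\delta\le p\Delta_1,\ \ \operatorname{tr}\Sigma\le pa_1,\ \ \operatorname{tr}\Sigma^2\le pa_2\}.
$$

We allow $a_2=\infty$. Since $(\operatorname{tr}\Sigma)^2\le p\operatorname{tr}\Sigma^2$, we may and do take $a_1^2\le a_2$. Our assumptions are as follows.

**A1:** $n\to\infty$, $\ p\ge n$, $\ p/n\to y\in[1,\infty]$, $\ n(N_1^{-1}+N_2^{-1})\to k<\infty$.

**A2:** $p\Delta_0\to D$, $\ p\Delta_1\to B$, $\ pa_1/n\to T$, $\ pa_2/n\to U$, where $D,B,T\in(0,\infty)$ and $U\in(0,\infty]$.

This scaling differs from Hyodo's, under which (1.2) tends to zero. It keeps the minimax error strictly between $0$ and $1/2$. Note that $T/y\le U/T$, with $T/\infty=0$. Put

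$$
s=B/D,\qquad b=B/k,\qquad \Psi(F)=\Phi\left(-\frac{D}{2\sqrt{kF}}\right).
$$

### 2.1. The ridge rule and four lemmas

Let $\alpha_i=\{N_i/(N_i+1)\}^{1/2}$, and define

$$
d=\alpha_2(x-\bar x_2)-\alpha_1(x-\bar x_1),\qquad z=\tfrac12\{\alpha_2(x-\bar x_2)+\alpha_1(x-\bar x_1)\}.
$$

The rule $W_\lambda$ chooses $\Pi_1$ when $d'(S+\lambda I)^{-1}z>0$. For $N_1=N_2$ this is exactly (1.1) with $\lambda$ in place of $\hat\lambda$. The weights $\alpha_i$ are those of the classical maximum likelihood rule, and they remove the bias caused by unequal sample sizes.

Put $c=2(1-\alpha_1\alpha_2)$ and $c_0=1-c/4$, so that $nc\to k$. We call

$$
d\sim N_p(\delta,c\Sigma),\qquad z\sim N_p(\pm\delta/2,c_0\Sigma),\qquad nS\sim W_p(\Sigma,n),\quad\text{independently}, \tag{2.1}
$$

the *symmetric model*. The error of $W_\lambda$ in this model is the same for both signs; denote it by $e_n(\lambda;\delta,\Sigma)$. The actual law of $(d,z,S)$ is (2.1) with $\alpha_2\delta$ in place of $\delta$ and the plus sign when $x\in\Pi_1$. It is (2.1) with $\alpha_1\delta$ and the minus sign when $x\in\Pi_2$. Hence

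$$
e(2|1)=e_n(\lambda;\alpha_2\delta,\Sigma),\qquad e(1|2)=e_n(\lambda;\alpha_1\delta,\Sigma). \tag{2.2}
$$

For $\lambda>0$, let $\kappa>\lambda$ be the unique solution of

$$
1-\lambda/\kappa=n^{-1}\operatorname{tr}\{\Sigma(\Sigma+\kappa I)^{-1}\}, \tag{2.3}
$$

and set

$$
g=n^{-1}\operatorname{tr}\{\Sigma^2(\Sigma+\kappa I)^{-2}\},\quad q_0=\delta'(\Sigma+\kappa I)^{-1}\delta,\quad q_1=\delta'\Sigma(\Sigma+\kappa I)^{-2}\delta .
$$

**Lemma 1.** *Let $n\to\infty$ and $nc\to k$, with $p$ arbitrary. Suppose that $\operatorname{tr}\Sigma=O(n)$, $\delta'\Sigma\delta=O(1)$, $\lambda=o(\sqrt n)$, and that $\lambda$ and $\delta'\delta$ are bounded away from zero. Then*

$$
e_n(\lambda;\delta,\Sigma)=\Phi\left(-\frac1{2\sqrt V}\right)+o(1),\qquad V=\frac{q_1+kg}{(1-g)q_0^2}.
$$

Formulas of this kind are known; see Dobriban and Wager (2018), Wang and Jiang (2018) and, for regression in arbitrary dimension, Cheng and Montanari (2024). We include a proof because we need a version with no bound on $\|\Sigma\|$ or $p/n$.

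If $\delta'\delta=D$ and $\Sigma\delta=s\delta$, the approximation in Lemma 1 equals $\Psi(H(\kappa,g))$, where

$$
H(\kappa,g)=\frac{b+g(\kappa+s)^2}{1-g}.
$$

Suppose also that $\Sigma$ has about $\gamma n$ eigenvalues equal to $\sigma$, and that its other eigenvalues have bounded sum. Then $(\kappa,g)$ converges to the solution $(\kappa_\lambda,g_\lambda)$, with $\kappa_\lambda>0$, of

$$
1-\frac\lambda{\kappa_\lambda}=\frac{\gamma\sigma}{\sigma+\kappa_\lambda},\qquad g_\lambda=\frac{\gamma\sigma^2}{(\sigma+\kappa_\lambda)^2}. \tag{2.4}
$$

For $\gamma>0$ and $\sigma>s$, define $F(\gamma,\sigma)$ as the unique positive root of

$$
(F-b)\{F+(\sigma-s)^2\}=\gamma\sigma^2F, \tag{2.5}
$$

and put

$$
\ell(\gamma,\sigma)=\frac{b+\gamma\sigma s}{\sigma-s}-s .
$$

**Lemma 2.** *Suppose that $\ell=\ell(\gamma,\sigma)>0$, and let $F=F(\gamma,\sigma)$. Then $\kappa_\ell=F/(\sigma-s)-s$. Moreover $H(\kappa_\lambda,g_\lambda)\ge F$ for every $\lambda>0$, with equality if and only if $\lambda=\ell$.*

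We can now define the minimax constants.

*Case I: $U\le Ts$.* Put $F_*=b+U$ and $\lambda_*=\infty$.

*Case II: $U>Ts$.* Let

$$
\sigma_0=\frac T4+\sqrt{b+\Big(s+\frac T4\Big)^2},
$$

and let $\sigma_*$ be the point of $[T/y,\,U/T]$ nearest to $\sigma_0$. Then $\sigma_*>s$. Put

$$
F_*=F(T/\sigma_*,\sigma_*),\qquad \lambda_*=\ell(T/\sigma_*,\sigma_*)=\frac{b+Ts}{\sigma_*-s}-s. \tag{2.6}
$$

We have $\lambda_*>0$. Indeed, the identity

$$
(\sigma_0+s)(\sigma_0-s-T/2)=b \tag{2.7}
$$

gives $\lambda_*\ge\sigma_0-T/2>0$ when $\sigma_*\le\sigma_0$. Otherwise $\sigma_*=T/y\le T$, and positivity is clear from (2.6).

The next lemma shows that no spectrum is worse for $W_{\lambda_*}$ than the flat one with parameters $(T/\sigma_*,\sigma_*)$.

**Lemma 3.** *In Case II, suppose that $t\ge0$, $g\ge0$ and $\kappa=\lambda_*+t$ satisfy*

$$
\text{(a) } t^2\le T(t-\kappa g),\qquad \text{(b) } t^2\kappa^2g\le U(t-\kappa g)^2,\qquad \text{(c) } \frac t\kappa\le\frac{T}{\kappa+T/y},
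$$

*where* (b) *is omitted if $U=\infty$. Then $g<1$ and $H(\kappa,g)\le F_*$.*

The last lemma shows that the best ridge rule for a flat spectrum cannot be improved upon by any other rule.

**Lemma 4.** *Assume A1, and let $D,B>0$, $0<\gamma<y$, $\sigma>s$ and $\ell(\gamma,\sigma)>0$. There are prior distributions on $(\mu_1,\mu_2,\Sigma)$ under which*

$$
(\delta'\delta,\ \delta'\Sigma\delta,\ \operatorname{tr}\Sigma/n,\ \operatorname{tr}\Sigma^2/n)\to(D,B,\gamma\sigma,\gamma\sigma^2)
$$

*in probability, and whose Bayes risks for $\bar e$ tend to $\Psi(F(\gamma,\sigma))$.*

### 2.2. The minimax theorem

A *rule* is any measurable, possibly randomized, decision based on $x$ and all the training vectors.

**Theorem 1.** *Assume A1 and A2.*

(i) *The minimax EPMC satisfies*

$$
\lim_{n\to\infty}\ \inf_{\text{rules}}\ \sup_{\Theta_n}\ \bar e=\Phi\left(-\frac D{2\sqrt{kF_*}}\right).
$$

*The same holds with $\max\{e(2|1),e(1|2)\}$ in place of $\bar e$.*

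(ii) *For both criteria, the limit is attained in Case II by $W_{\lambda_*}$. In Case I it is attained by $W_{\lambda_n}$ whenever $\lambda_n\to\infty$ and $\lambda_n=o(\sqrt n)$.*

(iii) *For every constant $\lambda\in(0,\infty)$ other than $\lambda_*$, the rule $W_\lambda$ has $\liminf_n\sup_{\Theta_n}\bar e>\Psi(F_*)$.*

**Proof.** *Upper bound.* Consider any sequence $(\delta,\Sigma)$ such that

$$
\liminf\delta'\delta\ge D,\quad \limsup\delta'\Sigma\delta\le B,\quad \limsup\frac{\operatorname{tr}\Sigma}n\le T,\quad \limsup\frac{\operatorname{tr}\Sigma^2}n\le U. \tag{2.8}
$$

By (2.2), it suffices to bound $\limsup e_n$ along every such sequence.

Let $\bar s=\delta'\Sigma\delta/\delta'\delta$. Jensen's inequality gives $q_0\ge\delta'\delta/(\kappa+\bar s)$. The Cauchy–Schwarz inequality gives

$$
q_1=q_0-\kappa\,\delta'(\Sigma+\kappa I)^{-2}\delta\le q_0-\kappa q_0^2/\delta'\delta .
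$$

Together they imply $q_1/q_0^2\le\bar s/\delta'\delta$. Therefore

$$
V\le(1+o(1))\,kD^{-2}H(\kappa,g). \tag{2.9}
$$

In Case I, let $\lambda_n\to\lambda\in(\sqrt U,\infty]$ with $\lambda_n=o(\sqrt n)$. Since $\kappa\ge\lambda_n$ and $g\le\operatorname{tr}\Sigma^2/(n\kappa^2)$, Lemma 1 and (2.9) give

$$
\limsup e_n(\lambda_n;\delta,\Sigma)\le\Psi\left(\frac{b+U(1+s/\lambda)^2}{1-U/\lambda^2}\right). \tag{2.10}
$$

For $\lambda=\infty$ the right side is $\Psi(F_*)$.

In Case II, let $\lambda_n\to\lambda_*$. Write $\sigma_1,\dots,\sigma_p$ for the eigenvalues of $\Sigma$, and put $f_i=\sigma_i/(\sigma_i+\kappa)$ and $t=\kappa-\lambda_n$. Then

$$
\frac1n\sum f_i=\frac t\kappa,\qquad \frac1n\sum f_i^2=g,\qquad \sigma_i=\frac{\kappa f_i}{1-f_i}.
$$

We apply three inequalities.

- From $(\sum f_i)^2\le\sum\frac{f_i}{1-f_i}\cdot\sum f_i(1-f_i)$ we get $t^2\le(\operatorname{tr}\Sigma/n)(t-\kappa g)$.
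- Jensen's inequality for the convex function $f/(1-f)^2$, with weights proportional to $f_i$, gives $t^2\kappa^2g\le(\operatorname{tr}\Sigma^2/n)(t-\kappa g)^2$.
- Concavity of $\sigma\mapsto\sigma/(\sigma+\kappa)$ gives $t/\kappa\le(\operatorname{tr}\Sigma/n)/(\kappa+\operatorname{tr}\Sigma/p)$.

Each right side increases with the trace appearing in it. Thus $(t,g)$ is bounded, and each of its limit points satisfies (a)–(c). By Lemmas 1 and 3 and (2.9),

$$
\limsup e_n(\lambda_n;\delta,\Sigma)\le\Psi(F_*). \tag{2.11}
$$

*Lower bound.* Call a pair of positive numbers $(\gamma,\sigma)$ *feasible* if $\gamma\le y$, $\gamma\sigma\le T$ and $\gamma\sigma^2\le U$. Take a feasible pair with $\sigma>s$ and $\ell(\gamma,\sigma)>0$. Apply Lemma 4 with $D$ slightly increased and with $B$ and $\gamma$ slightly decreased. The resulting priors give $\Theta_n$ probability tending to one. Letting the perturbations vanish, we obtain by continuity

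$$
\liminf_n\ \inf_{\text{rules}}\ \sup_{\Theta_n}\bar e\ge\Psi(F(\gamma,\sigma)).
$$

In Case II take the pair $(T/\sigma_*,\sigma_*)$. In Case I take $(U/\sigma^2,\sigma)$ and let $\sigma\downarrow s$. These pairs are feasible because $U/s\le T$ and $U/s^2\le T^2/U\le y$. Along them $\ell\to\infty$ and $F\to b+U$. This proves (i) and (ii).

*Uniqueness.* For a feasible pair, let $r=\min\{p,\lfloor\gamma n-\sqrt n\rfloor\}$ and

$$
\delta=(\sqrt D,0,\dots,0)',\qquad \Sigma=\operatorname{diag}(s,\ \sigma I_{r-1},\ p^{-1}I_{p-r}). \tag{2.12}
$$

After $\delta$ and $\Sigma$ are multiplied by suitable factors tending to one, these parameters belong to $\Theta_n$. By Lemma 1, the EPMC of $W_\lambda$ there tends to $\Psi(H(\kappa_\lambda,g_\lambda))$. In Case II, (iii) follows from Lemma 2 with the pair $(T/\sigma_*,\sigma_*)$. In Case I, the pair $(U/s^2,s)$ gives $H=(b+U)/(1-g_\lambda)>F_*$. $\square$

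The constants are simplest when $\sigma_*=\sigma_0$. This holds, for example, if $y\ge2$ and $\operatorname{tr}\Sigma^2$ is unrestricted. By (2.5) and (2.7), we then have

$$
\lambda_*=\sqrt{b+\Big(s+\frac T4\Big)^2}-\frac T4,\qquad F_*=\Big(\lambda_*+\frac T2\Big)^2-s^2 .
$$

Now take $N_1=N_2$, so that $k=4$, and let $B\downarrow0$. The error with known parameters tends to zero. The minimax error instead tends to $\Phi(-D/(2T))$, which corresponds to $\Phi\{-n\,\delta'\delta/(2\operatorname{tr}\Sigma)\}$. The least favourable rank, divided by $n$, tends to $2$.

### 2.3. A data-driven ridge parameter

The value $\lambda_*$ depends on the bounds, but the standard hold-out method removes this dependence. Let $M=\lceil\sqrt n\rceil$ and set aside $M$ vectors from each sample. From the remaining vectors, construct $W_\lambda$ for $\lambda\in\{1/M,2/M,\dots,M\}$. Let $\widehat W$ be one of these rules that makes the fewest errors on the vectors set aside.

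**Theorem 2.** *Assume A1. For every sequence $\Theta_n$ satisfying A2, the rule $\widehat W$ has $\sup_{\Theta_n}\bar e\to\Psi(F_*)$.*

**Proof.** Condition on the retained vectors. By Hoeffding's inequality and a union bound, the largest difference between the hold-out error rate and the conditional average error, over the $M^2$ rules, has expectation $O(\sqrt{\log M/M})$. Hence, uniformly in the parameters,

$$
\bar e(\widehat W)\le\min_\lambda\bar e(W_\lambda)+o(1),
$$

where the minimum is over the grid. Removing $2M$ vectors changes none of the limits $y,k,T,U$. Every $\lambda\in(0,\infty)$ is a limit of grid points. In Case II we apply (2.11). In Case I we apply (2.10) with finite $\lambda$ and then let $\lambda\to\infty$. The matching lower bound is Theorem 1(i). $\square$

## §3. Comparison with existing rules

The Euclidean distance rule chooses $\Pi_1$ when $d'z>0$. Note that $\Psi(b+U)$ is the limit of (1.2) evaluated at the bounds defining $\Theta_n$, with $\Psi(\infty)=1/2$.

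**Theorem 3.** *Assume A1 and A2.*

(i) *We have $\Psi(F_*)\le\Psi(b+U)$, with equality if and only if $U/T\le B/D$.*

(ii) *In Case II the Euclidean distance rule has $\liminf_n\sup_{\Theta_n}\bar e\ge\Psi(b+U)$, so it is not asymptotically minimax.*

(iii) *In both cases the rule* (1.1) *has $\liminf_n\sup_{\Theta_n}\bar e\ge1/2$.*

**Proof.** (i) Equality holds in Case I by definition. In Case II, (2.5) gives $F_*-b<T\sigma_*\le U$.

(ii) Under (2.12), Chebyshev's inequality gives $d'\delta\to D$ and $d'\Sigma d\to B+k\gamma\sigma^2$ in probability. So the EPMC tends to $\Psi(b+\gamma\sigma^2)$. Take $\gamma=T/\sigma$, with $\sigma=U/T$ if $U<\infty$ and with $\sigma$ arbitrarily large otherwise.

(iii) Fix $0<\sigma<\min\{s,T,\sqrt U\}$. Take $\mu_2=0$, $\delta=(\sqrt{p\Delta_0},0,\dots,0)'$ and $\Sigma=\operatorname{diag}(\sigma I_n,\epsilon I_{p-n})$. These parameters lie in $\Theta_n$ for large $n$ and small $\epsilon$. As $\epsilon\downarrow0$ with $n$ fixed, the statistic in (1.1) converges in distribution to its value at $\epsilon=0$, which has no atom at zero. So we may work in $\mathbb R^n$ with covariance matrix $\sigma I_n$. There $\hat\lambda\to0$ in probability.

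Put $\bar d=\bar x_1-\bar x_2$ and $w=(S+\hat\lambda I)^{-1}\bar d$. Any linear rule with direction $w$ has conditional average error at least $\Phi\{-|w'\delta|/(2\sqrt\sigma\|w\|)\}$. It is therefore enough to show that $w'\delta/\|w\|\to0$ in probability.

Let $P_u$ be the spectral projection of $S$ for $[0,u]$. By the Marchenko–Pastur law with ratio one and orthogonal invariance, $\|P_ua\|^2/\|a\|^2\to G(u)$ in probability for nonzero vectors $a$ independent of $S$. Here $G(u)$ is of exact order $\sqrt u$ as $u\downarrow0$. Since $\|w\|\ge\|P_u\bar d\|/(u+\hat\lambda)$ for every $u>0$, we get $\|w\|/\|\bar d\|\to\infty$ in probability. Consequently

$$
\frac{|w'\delta|}{\|w\|}\le\|P_u\delta\|+\frac{\|\delta\|\,\|\bar d\|}{u\|w\|}=\sqrt{D\,G(u)}+o_p(1).
$$

Let $u\downarrow0$. $\square$

The mechanism in (iii) is the peaking phenomenon of Raudys and Duin (1998). It can occur however large $p$ is, because the effective rank may equal $n$. Such populations lie outside Hyodo's assumptions, so there is no conflict with his theorem.

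Table 1 evaluates the limiting formulas; no simulation is involved. Once $U\ge T\sigma_0=96$, weakening the bound on $\operatorname{tr}\Sigma^2$ costs the minimax rule nothing, while (1.2) rises to $1/2$.

Table 1. Limiting errors for $k=4$, $y=\infty$, $D=B=36$, $T=12$

| $U$ | least favourable rank$/n$ | $\lambda_*$ | minimax EPMC | formula (1.2) |
|---|---|---|---|---|
| 12 | 12 | $\infty$ | 0.025 | 0.025 |
| 24 | 6 | 20 | 0.057 | 0.059 |
| 48 | 3 | 6 | 0.101 | 0.117 |
| 96 | 1.5 | 2 | 0.128 | 0.190 |
| 384 | 1.5 | 2 | 0.128 | 0.325 |
| $\infty$ | 1.5 | 2 | 0.128 | 0.500 |

## §4. Conclusion

For normal populations under A1 and A2, bounds on the four quantities in Hyodo's approximation determine an explicit limiting minimax EPMC. The estimator $S+\lambda I$ suffices to attain it, so nonlinear shrinkage and nonlinear rules cannot improve the limiting guarantee. The choice of $\lambda$ matters: (2.6) is minimax in Case II, whereas the choice in (1.1) guarantees nothing better than guessing. We have not treated non-normal populations, or the error exponent in scalings where the EPMC tends to zero.

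## Appendix

### A.1. Preliminary results

We use the Efron–Stein inequality, the Gaussian Poincaré inequality and Gaussian concentration (Boucheron, Lugosi and Massart (2013)). We also use two standard bounds for an $m\times q$ matrix $Z$ of independent $N(0,1)$ entries (Davidson and Szarek (2001), Vershynin (2018)). For $q\le m$ and $u>0$,

$$
\Pr\{s_{\min}(Z)<\sqrt m-\sqrt q-u\}\le e^{-u^2/2}.
$$

For any $q$ and any fixed matrix $\Gamma$, Chevet's inequality gives

$$
E\|Z\Gamma\|\le(\operatorname{tr}\Gamma'\Gamma)^{1/2}+\sqrt m\,\|\Gamma\|.
$$

Now let $Z$ be $n\times p$, with rows $z_j'$. Let $A$ be positive definite with $\operatorname{tr}A^{-1}\le Ln$. Define $\theta\in(0,1)$ by

$$
\theta+\theta\, n^{-1}\operatorname{tr}(\theta I+A)^{-1}=1, \tag{A.1}
$$

and put

$$
R=(Z'Z/n+A)^{-1},\qquad \bar R=(\theta I+A)^{-1},\qquad g=\theta^2\operatorname{tr}\bar R^2/n .
$$

Then $\theta\ge1/(1+L)$, $\|\bar R\|\le1+L$ and $g\le1-\theta$.

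**Lemma A.1.** *For $n\ge5$ and fixed vectors $u,v$, with $C$ depending only on $L$,*

(i) $E|u'(R-\bar R)v|\le Cn^{-1/2}\|\bar Ru\|\,\|\bar Rv\|$,

(ii) $E\big|\,\|Ru\|^2-\|\bar Ru\|^2/(1-g)\big|\le Cn^{-1/4}\|\bar Ru\|^2$.

**Proof.** Let $R_j=(Z'Z/n-z_jz_j'/n+A)^{-1}$, so that $R\preceq R_j\preceq A^{-1}$.

*Step 1: moments.* Split $\mathbb R^p$ into the spectral subspaces of $A$ for eigenvalues below $1/(16L)$ and at least $1/(16L)$. The first has dimension at most $n/16$. Let $Z_{(1)},Z_{(2)}$ be the corresponding blocks of $Z$ with row $j$ removed, and $A_{(2)}$ the second block of $A$. The bounds above and Gaussian concentration show that, with probability at least $1-2e^{-n/128}$,

$$
s_{\min}(Z_{(1)})\ge\sqrt n/2,\qquad \|Z_{(2)}A_{(2)}^{-1/2}\|\le9\sqrt{Ln}.
$$

A condition on an empty block is omitted. On this event, $v'R_j^{-1}v\le1$ implies $\|v_{(2)}\|\le4\sqrt L$ and $\|Z_{(2)}v_{(2)}\|\le9\sqrt{Ln}$, and hence $\|v_{(1)}\|\le2+18\sqrt L$. Thus $\|R_j\|\le C$ there. Elsewhere $\|R_j\|\le Ln$. So every fixed moment of $\|R_j\|$ and $\|R\|$ is bounded.

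The identity $R=\bar R+R(\theta I-Z'Z/n)\bar R$ and the bound $\|RZ'\|^2\le n\|R\|$ give

$$
\|Ru\|\le(1+\|R\|)\|\bar Ru\|+\|R\|^{1/2}\|Z\bar Ru\|/\sqrt n .
$$

Hence every fixed $L^q$ norm of $\|Ru\|$ is $O(\|\bar Ru\|)$. The same argument applies to $R_j$.

*Step 2: fluctuations.* Put $\chi_j=z_j'R_jz_j/n$. Then

$$
R_j-R=\frac{R_jz_jz_j'R_j}{n(1+\chi_j)},\qquad Rz_j=\frac{R_jz_j}{1+\chi_j}.
$$

So $u'(R_j-R)v$ has $L^2$ norm at most $Cn^{-1}\|\bar Ru\|\|\bar Rv\|$, and $0\le\operatorname{tr}(R_j-R)\le\|R_j\|$. The Efron–Stein inequality yields

$$
\operatorname{Var}(u'Rv)\le Cn^{-1}\|\bar Ru\|^2\|\bar Rv\|^2,\qquad \operatorname{Var}(\operatorname{tr}R/n)\le C/n .
$$

Also $\operatorname{Var}(\chi_j\mid R_j)=2\operatorname{tr}R_j^2/n^2\le2L\|R_j\|/n$. With $\tau=E\operatorname{tr}R/n\le L$, it follows that $E(\chi_j-\tau)^2\le C/n$.

*Step 3: the mean.* Let $\tilde\theta=1/(1+\tau)$ and $\tilde R=(\tilde\theta I+A)^{-1}$. Then $\|\tilde Rv\|\le(1+L)\|\bar Rv\|$. From $R-\tilde R=R(\tilde\theta I-Z'Z/n)\tilde R$ we obtain

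$$
E\,u'(R-\tilde R)v=\tilde\theta\,E\,u'(R-R_1)\tilde Rv+E\left[\Big(\tilde\theta-\frac1{1+\chi_1}\Big)(u'R_1z_1)(z_1'\tilde Rv)\right].
$$

By Steps 1 and 2, this is $O(n^{-1/2})\|\bar Ru\|\|\bar Rv\|$. Summing over an orthonormal basis gives $\tau=\operatorname{tr}\tilde R/n+O(n^{-1/2})$. Thus $\tilde\theta$ satisfies (A.1) up to $O(n^{-1/2})$. The left side of (A.1) has derivative at least one in $\theta$, so $\tilde\theta-\theta=O(n^{-1/2})$. Since $\tilde R-\bar R=(\theta-\tilde\theta)\tilde R\bar R$, part (i) follows.

*Step 4: the square.* For $0<\epsilon\le1$, let $R^\epsilon,\bar R^\epsilon,\theta^\epsilon$ correspond to $A+\epsilon I$. Put $\nu=\theta^\epsilon+\epsilon-\theta$. Subtracting the two equations for $1/\theta$ and $1/\theta^\epsilon$ given by (A.1), we find

$$
\nu-\epsilon=\nu g^\epsilon,\qquad g^\epsilon=\theta\theta^\epsilon\operatorname{tr}(\bar R\bar R^\epsilon)/n\in[0,1-\theta].
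$$

Hence $\epsilon\le\nu\le(1+L)\epsilon$ and $g^\epsilon=g+O(\epsilon)$. Therefore

$$
\frac{u'(\bar R-\bar R^\epsilon)u}\epsilon=\frac{u'\bar R\bar R^\epsilon u}{1-g^\epsilon}=\Big\{\frac1{1-g}+O(\epsilon)\Big\}\|\bar Ru\|^2 .
$$

On the other hand,

$$
0\le\|Ru\|^2-\frac{u'(R-R^\epsilon)u}\epsilon=\epsilon\,u'R^2R^\epsilon u\le\epsilon\|R\|\,\|Ru\|^2 .
$$

Applying (i) to $A$ and $A+\epsilon I$ bounds the left side of (ii) by $C(\epsilon+n^{-1/2}/\epsilon)\|\bar Ru\|^2$. Take $\epsilon=n^{-1/4}$. $\square$

### A.2. Proof of Lemma 1

Write $nS=\Sigma^{1/2}Z'Z\Sigma^{1/2}$ and take $A=\lambda\Sigma^{-1}$. Then $L$ can be chosen independently of $n$. Comparing (2.3) with (A.1) gives $\theta=\lambda/\kappa$ and

$$
\Gamma:=\theta\bar R=\Sigma(\Sigma+\kappa I)^{-1},
$$

so the two definitions of $g$ agree. Put $\mu=\Sigma^{-1/2}\delta$ and $w=\Sigma^{-1/2}d\sim N_p(\mu,cI)$. Conditioning on $(d,S)$ gives

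$$
e_n(\lambda;\delta,\Sigma)=E\,\Phi\left(-\frac{w'R\mu}{2\sqrt{c_0}\,\|Rw\|}\right).
$$

We have $\mu'\Gamma\mu=q_0$ and $\|\Gamma\mu\|^2=q_1\le q_0$. Also $\kappa\le\lambda+\operatorname{tr}\Sigma/n=o(\sqrt n)$, so Jensen's inequality gives $\sqrt n\,q_0\to\infty$.

Next, $E\|\Gamma w\|^2=q_1+ncg$, and $\operatorname{Var}\|\Gamma w\|\le c$ by the Poincaré inequality. Thus

$$
\|\Gamma w\|=(q_1+ncg)^{1/2}+O_p(n^{-1/2}),\qquad w'\Gamma\mu=q_0+O_p(\sqrt{q_0/n}).
$$

Lemma A.1, applied conditionally on $w$, now yields

$$
\theta\,w'R\mu=q_0+O_p\{n^{-1/2}(\sqrt{q_0}+q_0)\}=q_0(1+o_p(1)),\qquad \theta\|Rw\|=\frac{\|\Gamma w\|}{\sqrt{1-g}}(1+o_p(1)).
$$

So $\|Rw\|/(w'R\mu)$ is positive with probability tending to one, and equals $(1+o_p(1))\sqrt V+o_p(1)$. The function $u\mapsto\Phi(-1/(2u))$ extends continuously to $[0,\infty]$. The lemma follows by bounded convergence along subsequences on which $V$ converges in $[0,\infty]$. $\square$

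### A.3. Proof of Lemma 2

Put $m=\sigma-s$, $K_0=F/m$, $\kappa_0=K_0-s$ and $v=K_0+m=\kappa_0+\sigma$. Equation (2.5) says that

$$
F-b=\gamma\sigma^2K_0/v. \tag{A.2}
$$

Since $F-b<mK_0<\sigma K_0$, we have $\gamma\sigma<v$. Using $\sigma K_0-m\kappa_0=sv$, we find

$$
m\{\kappa_0(1-\gamma\sigma/v)+s\}=F-\gamma\sigma m\kappa_0/v=b+\gamma\sigma s .
$$

Thus $\kappa_0(1-\gamma\sigma/v)=\ell>0$. It follows that $\kappa_0>0$ and $\kappa_0=\kappa_\ell$.

For general $\lambda$ put $K=\kappa_\lambda+s$. By (2.4) and (2.5),

$$
(1-g_\lambda)\{H(\kappa_\lambda,g_\lambda)-F\}=\gamma\sigma^2\left\{\frac{F+K^2}{(K+m)^2}-\frac F{F+m^2}\right\}=\frac{\gamma\sigma^2(F-mK)^2}{(K+m)^2(F+m^2)} .
$$

Here $g_\lambda<1$, and $\kappa_\lambda$ determines $\lambda$. This proves the lemma. $\square$

### A.4. Proof of Lemma 3

If $t=0$, then (a) gives $g=0$, and $H=b<F_*$. So let $t>0$. By (a), $\kappa g<t$, and hence $g<1$.

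Write $\sigma,F,\lambda$ for $\sigma_*,F_*,\lambda_*$. We use $m,K_0,\kappa_0,v$ from Section A.3, with $\gamma\sigma=T$. Put $K=\kappa+s$. The assertion $H\le F$ is equivalent to

$$
g\le\bar g:=\frac{F-b}{F+K^2}. \tag{A.3}
$$

Define the positive numbers

$$
t_1=\frac{T\kappa_0}v=\kappa_0-\lambda,\qquad t_2=\frac{T\sigma}v=T-t_1,\qquad a=\lambda+s,\qquad \beta=(v-T)K_0 .
$$

They satisfy $F-b=t_2K_0$, $\ F+K_0^2=K_0v$, $\ t_1+a=K_0$ and $t_1\beta=T\lambda K_0$. The key step is the polynomial identity

$$
T\kappa(F-b)-t(T-t)(F+K^2)=(t-t_1)(t-t_2)(t^2+at+\beta)+at(t-t_1)^2, \tag{A.4}
$$

in which $\kappa=t+\lambda$ and $K=t+a$. To verify it, note that both sides are monic quartics in $t$ with cubic coefficient $2a-T$. At the three distinct points $t=0,t_1,T$, both sides take the values $T\lambda t_2K_0$, $0$ and $T(T+\lambda)t_2K_0$, respectively.

Condition (a) says that $g\le t(T-t)/(T\kappa)$. So (A.4) proves (A.3) whenever $(t-t_1)(t-t_2)\ge0$.

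To order $t_1$ and $t_2$, evaluate the quadratic $(X-b)(X+m^2)-T\sigma X$ at $X=m(\sigma+s)$. Its value is

$$
2m\sigma\{(\sigma+s)(\sigma-s-T/2)-b\},
$$

which has the sign of $\sigma-\sigma_0$ by (2.7). The only positive root of the quadratic is $F=m(\kappa_0+s)$. Hence $t_2-t_1=T(\sigma-\kappa_0)/v$ also has the sign of $\sigma-\sigma_0$. There are three possibilities.

*If $\sigma=\sigma_0$,* then $t_1=t_2$ and we are done.

*If $\sigma>\sigma_0$,* then $\sigma=T/y$ and $t_1<t_2$. Condition (c) reads $1-\lambda/\kappa\le T/(\kappa+\sigma)$. Its left side increases in $\kappa$, its right side decreases, and they agree at $\kappa_0$. So $t\le t_1$ and we are done.

*If $\sigma<\sigma_0$,* then $U=T\sigma$ and $t_2<t_1$. Only the range $0<t<t_1$ remains, and there $K<K_0$. Condition (b) can be written as

$$
\kappa\sqrt{g/U}+\kappa g/t\le1. \tag{A.5}
$$

Put $\phi=\{K_0v/(F+K^2)\}^{1/2}$, so that $\bar g=U\phi^2/v^2$. Since $K<K_0$ and $K_0v=F+K_0^2$, we have $\phi\ge1$ and $\phi K\le K_0$. Also $\kappa/t=1+\lambda/t\ge\kappa_0/t_1=v/T$. Therefore

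$$
\kappa\sqrt{\bar g/U}+\frac{\kappa\bar g}t\ \ge\ \frac{\kappa\phi+\sigma\phi^2}v\ \ge\ \frac{K\phi+m\phi^2}v\ \ge\ \frac{\phi^2(K^2/K_0+m)}v=1 .
$$

The left side of (A.5) is strictly increasing in $g$, so $g\le\bar g$. $\square$

### A.5. Proof of Lemma 4

We perturb the precision matrix by a rank one term and choose the prior density to cancel the normalizing factor of the likelihood. This device is due to Kiefer and Schwartz (1965). An additional Gaussian factor produces the ridge, and we tune it so that the prior concentrates at the required parameters.

*Step 1: the prior.* Let $r=\lfloor\gamma n\rfloor$, which is at most $p$ for large $n$. Put

$$
m=\sigma-s,\qquad \ell=\ell(\gamma,\sigma),\qquad h=\Big(\frac{D\sigma}{sm}\Big)^{1/2},\qquad \omega=\frac1c+\frac1{4c_0}.
$$

For $\eta\in\mathbb R^r$ let $\rho=\sigma\|\eta\|^2$ and

$$
\Sigma_\eta=(\sigma^{-1}I_r+\eta\eta')^{-1},\qquad \Sigma=\operatorname{diag}(\Sigma_\eta,\ p^{-1}I_{p-r}),\qquad \delta=\binom{h\Sigma_\eta\eta}{0}.
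$$

The matrix $\Sigma_\eta$ has the eigenvalue $\sigma/(1+\rho)$ in the direction of $\eta$, and its other eigenvalues equal $\sigma$. Hence

$$
\Sigma\delta=\frac\sigma{1+\rho}\,\delta,\qquad \delta'\delta=\frac{h^2\sigma\rho}{(1+\rho)^2},\qquad \delta'\Sigma^{-1}\delta=\frac{h^2\rho}{1+\rho}\le h^2. \tag{A.6}
$$

Give $\eta$ the proper density proportional to

$$
(1+\rho)^{-(n+2)/2}\exp\left\{\frac{\omega h^2\rho}{2(1+\rho)}-\frac{n\ell}2\|\eta\|^2\right\}. \tag{A.7}
$$

Independently, let $\mu_2\sim N_p(0,\tau^2I)$, and put $\mu_1=\mu_2+\delta$.

*Step 2: reduction to the symmetric model.* The data are equivalent to $x$ together with the differences $x_{ij}-x$, and the differences do not involve $\mu_2$. Fix $n$ and let $\tau\to\infty$. Under either label, the joint law of $x$ and the differences approaches, in total variation, the product of $N_p(0,\tau^2I)$ and the law of the differences. This follows by conditioning on $\eta$ and all the noise vectors and using dominated convergence. Choose $\tau=\tau_n$ so that both distances are at most $1/n$. Discarding $x$ then changes the Bayes risk by $o(1)$.

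The differences are linearly equivalent to $(d,z,y_1,\dots,y_n)$. Here the $y_j$ are orthonormal within-sample contrasts, which are independent $N_p(0,\Sigma)$ vectors with $nS=\sum y_jy_j'$. By (A.6), replacing $\alpha_i\delta$ by $\delta$ in the means of $(d,z)$ is a shift of Mahalanobis length at most

$$
(1-\alpha_i)h\sqrt\omega=O(n^{-1/2}).
$$

This also changes the Bayes risk by $o(1)$. So we may work in the symmetric model (2.1). The last $p-r$ coordinates are independent of everything else and have a fixed law, so we discard them too.

*Step 3: the Bayes rule.* In the first $r$ coordinates, put

$$
Q=nS+\frac{dd'}c+\frac{zz'}{c_0},\qquad \zeta_\pm=\frac dc\pm\frac z{2c_0}.
$$

Up to a factor free of $\eta$ and of the sign, the likelihood is

$$
(1+\rho)^{(n+2)/2}\exp\left\{-\frac12\eta'Q\eta+h\eta'\zeta_\pm-\frac{\omega h^2\rho}{2(1+\rho)}\right\}.
$$

Multiplication by (A.7) leaves a Gaussian integral in $\eta$. The two marginal densities are therefore a common factor times

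$$
\exp\left\{\tfrac12h^2\zeta_\pm'(Q+n\ell I)^{-1}\zeta_\pm\right\}.
$$

The Bayes rule follows the sign of $d'(Q+n\ell I)^{-1}z$. By the Sherman–Morrison formula, removing first $dd'/c$ and then $zz'/c_0$ from $Q$ multiplies this quantity by positive numbers. So the Bayes rule is exactly $W_\ell$ applied to the first $r$ coordinates.

*Step 4: concentration of the prior.* Let $f_n$ be the density of $\rho$. From (A.7),

$$
\frac{2(1+\rho)}n\,\frac{d}{d\rho}\log f_n(\rho)=\frac{r-2}n\Big(1+\frac1\rho\Big)-\frac{n+2}n+\frac{\omega h^2}{n(1+\rho)}-\frac{\ell(1+\rho)}\sigma .
$$

For large $n$ the right side decreases in $\rho$. Since $\omega/n\to1/k$, it converges pointwise to a strictly decreasing function. At $\rho_0=m/s$ the limit equals

$$
\frac{\gamma\sigma}m-1+\frac b{sm}-\frac\ell s=0 .
$$

Fix $0<\epsilon<\rho_0/2$. There is $c_\epsilon>0$ such that, for large $n$, the derivative of $\log f_n$ is at least $c_\epsilon n/(1+\rho)$ on $(0,\rho_0-\epsilon]$ and at most $-c_\epsilon n/(1+\rho)$ on $[\rho_0+\epsilon,\infty)$. Monotonicity gives $f_n(\rho_0\pm2\epsilon)\le1/\epsilon$. Integrating the two tails then gives $\Pr(|\rho-\rho_0|>2\epsilon)=O(1/n)$.

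Thus $\rho\to\rho_0$ in probability. By (A.6), $\sigma/(1+\rho)\to s$, $\delta'\delta\to D$ and $\delta'\Sigma\delta\to B$. Clearly $\operatorname{tr}\Sigma/n\to\gamma\sigma$ and $\operatorname{tr}\Sigma^2/n\to\gamma\sigma^2$.

*Step 5: the Bayes risk.* Along any sequence of values of $\eta$ with $\rho\to\rho_0$, Lemma 1 in dimension $r$ shows that the error of $W_\ell$ tends to $\Psi(H(\kappa_\ell,g_\ell))$. By Lemma 2 this equals $\Psi(F(\gamma,\sigma))$. Since the errors are bounded and $\rho\to\rho_0$ in probability, the Bayes risk has the same limit. $\square$
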